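# The Cost of Lineality Removal Without a Rank Decision

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider an affine variational inequality in $\mathbb R^n$ whose polyhedron has a lineality space of codimension $d\ge1$ and whose matrix is copositive–plus with respect to the recession cone. Cao and Ferris reduce it to a problem in $d$ variables without lineality. Their reduction must decide the rank of a matrix, and it is discontinuous in the data. We study the cost of avoiding this decision. Suppose that a reduction for the cone $\mathbb R^{n-d}\times\mathbb R^d_+$ preserves solvability, is continuous on each of $s$ locally closed cases, and yields problems with no lineality, $N$ variables, $m$ inequalities and any number of equations. We prove that $s(m+1)(\min\{N,m\}+1)\ge nd/625$, even if only skew–symmetric matrices are admitted. Thus a continuous reduction needs $\Omega(\sqrt{nd})$ inequalities. The bound is sharp up to a constant factor if solutions may be recovered by an arbitrary continuous map. We also give an explicit continuous reduction, with $O(d\sqrt n)$ variables and additional inequalities, that keeps the copositive–plus property and has a fixed linear recovery map. For this cone and fixed $d$, its size is of optimal order.

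**Keywords:** *Copositive–plus matrices, lineality space, variational inequalities, mixed complementarity problems, continuous reductions, lower bounds*

**AMS Subject Classification:** 90C33, 90C31, 68Q17, 14P10

## 1. Introduction

Given a polyhedral convex set $C\subset\mathbb R^n$, a matrix $A$ and a vector $a$, the problem $\mathrm{AVI}(A,a,C)$ asks for $z\in C$ with

$$\langle Az-a,\,c-z\rangle\ge0,\qquad\forall c\in C. \tag{AVI}$$

The matrix $A$ is *copositive–plus* with respect to a cone $K$ if every $z\in K$ satisfies $\langle z,Az\rangle\ge0$, with equality only when $(A+A^\top)z=0$. After an orthogonal change of variables,

$$C=\mathbb R^\ell\times\bar C,\qquad \bar C\subset\mathbb R^d,\qquad \operatorname{lin}\bar C=\{0\},\qquad n=\ell+d,$$

and we write $z=(z_\gamma,z_\delta)$ accordingly. Throughout, $d\ge1$, and $\bar C$ is nonempty and defined by $\bar m$ inequalities.

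The pivotal method of Cao and Ferris [3] starts at an extreme point, so the lineality space must first be removed. This is done in [3] when $A_{\gamma\gamma}$ is invertible. In [2], the same authors show that it can be done whenever $A$ is copositive–plus with respect to $\operatorname{rec}C$. In terms of pseudoinverses, their reduced problem is

$$
\begin{gathered}
A'=A_{\delta\delta}-A_{\delta\gamma}A_{\gamma\gamma}^+A_{\gamma\delta},\qquad a'=a_\delta-A_{\delta\gamma}A_{\gamma\gamma}^+a_\gamma,\\
C'=\{x\in\bar C:(I-A_{\gamma\gamma}A_{\gamma\gamma}^+)(A_{\gamma\delta}x-a_\gamma)=0\}.
\end{gathered}\tag{1}
$$

Its solutions are the parts $z_\delta$ of the solutions of (AVI), and $z_\gamma$ is then found by linear programming.

Formula (1) is continuous on each of the $\ell+1$ sets on which $A_{\gamma\gamma}$ has a given rank, but it jumps between them. For instance, let $t\in\mathbb R^\ell$ and

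$$A=\begin{bmatrix}\operatorname{diag}(t)^2&-t\\ t^\top&1\end{bmatrix},\qquad a=\begin{bmatrix}0\\1\end{bmatrix},\qquad \bar C=\mathbb R_+. \tag{2}$$

This matrix is positive semi–definite. If $t$ has $r-1$ nonzero entries, then $A'=r$, the problem is solvable, and every solution has $z_\delta=1/r$. So (1) cannot be computed from approximations to the data, however accurate, unless the rank is supplied. We ask how small a reduced problem can be if fewer cases, or only one, are allowed.

**Definition 1.1.** *Fix $C$, and let $X$ be a set of pairs $(A,a)$. A* reduction of type $(s,N,m,k)$ *on $X$ partitions $X$ into at most $s$ locally closed subsets, called* cases, *and assigns to each pair a problem $\mathrm{AVI}(A',a',C')$ with*

$$C'=\{z'\in\mathbb R^{N'}:Bz'\ge b,\ Ez'=f\},$$

*so that the following hold on each case $Y$.*

- *(R1) The data $(A',a',B,b,E,f)$ have fixed sizes and are continuous on $Y$. Moreover $N'\le N$, the matrix $B$ has at most $m$ rows, and $\dim(\ker B\cap\ker E)\le k$.*
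- *(R2) The assigned problem is solvable if and only if (AVI) is.*
- *(R3) There is a continuous* recovery map *$\rho:Y\times\mathbb R^{N'}\to\mathbb R^d$ such that, if $z'$ solves the problem assigned to $(A,a)$, then $\rho(A,a,z')=z_\delta$ for some solution $z$ of (AVI).*

The lineality is removed when $k=0$. The matrix $A'$ and the number of equations are unrestricted. A set is locally closed if it is the intersection of an open and a closed set. The leaves of any finite tree of sign tests on continuous functions have this property. Some such condition is needed, since otherwise "solvable" and "unsolvable" could be the two cases.

Our main result, Theorem 3.6, is that for $\bar C=\mathbb R^d_+$ every reduction of the copositive–plus problems satisfies

$$s\,(m+1)\,\bigl(\min\{N,m+k\}+1\bigr)\ \ge\ \frac{nd}{625}. \tag{3}$$

The original problem has $n$ variables and $d$ inequalities, so no continuous reduction lowers the product of these two numbers by more than a constant factor. Three other consequences are immediate.

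- A continuous removal of the lineality needs $\Omega(\sqrt{nd})$ inequalities, however many variables and equations it uses.
- A reduction to the size of (1) needs $\Omega(n/d)$ cases. For fixed $d$, the number of cases in [2] is therefore of optimal order.
- A continuous reduction that adds no inequalities has $k\ge n/1250-d-1$.

Section 4 gives two upper bounds. Theorem 4.3 is explicit, and the method of [3] applies to its output. Theorem 4.5 shows that (3) is sharp in all four parameters, up to constants, but its recovery map is not claimed to be efficiently computable. For $\bar C=\mathbb R^d_+$ the lineality removals compare as follows.

| Reduction | Cases | Variables | Inequalities |
|---|---|---|---|
| Cao and Ferris [2] | $\ell+1$ | $d$ | $d$ |
| Splitting the free variables | $1$ | $n+1$ | $n+1$ |
| Theorem 4.3 (linear recovery) | $1$ | $O(d\sqrt n)$ | $O(d\sqrt n)$ |
| Theorem 4.5 (continuous recovery) | $1$ | $O(\sqrt{nd})$ | $O(\sqrt{nd})$ |

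We know of no earlier lower bound on the size of such reductions. Kim, Huber and Ferris [8] pivot without removing the lineality, but assume that $A_{\gamma\gamma}$ is invertible. The conversions of monotone mixed complementarity problems to standard form, for which see [1], select a basis and so also distinguish cases.

The closest work in method is in the theory of real computation. Smale [10] and Hertling [6] count the branches of algorithms, and the depth used below is a version of Hertling's level of discontinuity. Ziegler [11] shows that the rank is optimal discrete advice for finding a nonzero solution of a singular homogeneous linear system. Pauly [9] and Kihara and Pauly [7] classify the discontinuity of linear inequalities, bimatrix games and Gaussian elimination under Weihrauch reducibility, which Definition 1.1 resembles. Ziegler's bound is linear in the order of the system. The point here is that $d$ inequalities multiply the depth by a factor of order $d$, and by no more.

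Our notation is as follows. The pseudoinverse of $M$ is $M^+$, and $e$ is a vector of ones. The rows and columns of $A$ indexed by $\gamma$ are $A_{\gamma\cdot}$ and $A_{\cdot\gamma}$. For symmetric $Q$ we put $Q_\pm=((Q^2)^{1/2}\pm Q)/2$. Positive semi–definite matrices need not be symmetric. All parameter sets are subsets of Euclidean spaces, with the relative topology.

## 2. Basic Layering Techniques

We begin with a rule for changing variables.

**Lemma 2.1.** *Let $C'$ and $C_0$ be polyhedra and $P$ a matrix with $PC'=C_0$. A point $z'\in C'$ solves $\mathrm{AVI}(P^\top A_0P,P^\top a_0,C')$ if and only if $Pz'$ solves $\mathrm{AVI}(A_0,a_0,C_0)$. If the polyhedra are nonempty and $A_0$ is copositive–plus with respect to $\operatorname{rec}C_0$, then $P^\top A_0P$ is copositive–plus with respect to $\operatorname{rec}C'$.*

**Proof.** Substitute in the definitions, using $P(\operatorname{rec}C')\subset\operatorname{rec}C_0$ for the second statement. □

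In particular, $j$ free variables $y$ can be replaced by $j+1$ nonnegative ones through $y=y'-y_0e$. We call this *splitting*.

The sets of matrices of rank $0,1,2,\dots$ are the model for the next definition.

**Definition 2.2.** *A* layering *of $X$ of length $L$ is a partition into possibly empty sets $X_1,\dots,X_L$ such that $X_1\cup\dots\cup X_r$ is closed for every $r$. A family of problems parametrized by $X$ has* depth at most $L$ *if there is a layering of length $L$ such that, in each layer, the solvable problems form a relatively open and closed set on which a solution can be chosen continuously.*

Layers, and unions of consecutive layers, are locally closed. The preimage of a layering under a continuous map is a layering, so a continuous change of parameters does not increase depth.

**Lemma 2.3.** *Let $X_1,\dots,X_L$ be a layering of $X$, and let $M_r$ be a continuous matrix function on $X_r$. There are continuous functions $t_r\ge0$ and $\hat M_r$ on $X$ such that*

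1. *$t_r$ is positive exactly on $X_r\cup\dots\cup X_L$;*
2. *$\hat M_r$ vanishes on $X_1\cup\dots\cup X_{r-1}$ and is a positive multiple of $M_r$ at each point of $X_r$.*

**Proof.** Let $t_r$ be the distance to $X_1\cup\dots\cup X_{r-1}$, or $1$ if this set is empty. The layer $X_r$ is closed in the open set $U=\{t_r>0\}$. By Tietze's theorem, $M_r/(1+\|M_r\|)$ has a bounded continuous extension to $U$. Multiply the extension by $t_r$ and extend it by zero. □

The following construction gives both the lower and the upper bounds. It merges $pq$ linear systems, one for each layer, into a single continuous system whose size grows only with $p+q$. It uses two familiar ideas: an unbounded quotient can detect a zero (see [7, Proposition 5]), and a table can be addressed by row and column, as in switching circuits.

**Proposition 2.4.** *Let $X_1,\dots,X_{pq}$ be a layering of $X$, and let $M_r:X_r\to\mathbb R^{h\times(D+1)}$ be continuous, where $D\ge0$. There is a system of $p(D+2)-1$ linear equations and $qh$ linear inequalities, in $v\in\mathbb R^D$ and $p(D+2)$ auxiliary variables, whose coefficients are continuous on $X$ and whose solution set at each point of $X_r$ projects onto*

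$$\left\{v:M_r\begin{bmatrix}v\\1\end{bmatrix}\ge0\right\}.$$

**Proof.** Take any functions $t_r$ and $\hat M_r$ with the two properties in Lemma 2.3. For $1\le i\le p$ and $1\le j\le q$, write $t_{i,j}$ and $\hat M_{i,j}$ for those with index $r=(i-1)q+j$. Put $t_{i,q+1}=0$. The auxiliary variables are $y_i\in\mathbb R^{D+1}$ and $\theta_i\in\mathbb R$ for $1\le i\le p$, and the system is

$$t_{i+1,1}\,y_i=0,\qquad t_{i+1,1}\,\theta_i=0,\qquad 1\le i<p, \tag{4}$$

$$\sum_{i=1}^p t_{i,1}\,y_i=\begin{bmatrix}v\\1\end{bmatrix}, \tag{5}$$

$$\sum_{i=1}^p\bigl(\hat M_{i,j}\,y_i+t_{i,j+1}\,\theta_i\,e\bigr)\ge0,\qquad 1\le j\le q. \tag{6}$$

Fix a point of the layer with index $(i^*,j^*)$. Equations (4) force $y_i=0$ and $\theta_i=0$ for $i<i^*$, and are void for $i\ge i^*$. For $i>i^*$, all coefficients of $y_i$ and $\theta_i$ in (5) and (6) vanish. Only the terms with $i=i^*$ remain, and (5) says that $y_{i^*}=(v,1)/t_{i^*,1}$.

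For $j>j^*$, inequality (6) now reads $0\ge0$. For $j<j^*$ it holds for all large $\theta_{i^*}$, because $t_{i^*,j+1}>0$. For $j=j^*$ we have $t_{i^*,j+1}=0$, and (6) is a positive multiple of the required system. □

## 3. A Lower Bound for Lineality Removal

We first bound the depth of reduced problems from above, and then construct original problems of large depth. The latter are parametrized by the simplex

$$\Delta_L=\{t\in\mathbb R^L:1=t_1\ge t_2\ge\dots\ge t_L\ge0\}.$$

Let $r(t)$ be the number of positive entries of $t$. The sets on which $r(t)=1,\dots,L$ form a layering of $\Delta_L$. The next lemma is the classical alternating chain argument behind Hausdorff's difference hierarchy; compare [6] and [11, Lemma 16].

**Lemma 3.1.** *Let $\varphi(1),\dots,\varphi(L)$ be real numbers with $\varphi(j)\ne\varphi(j+1)$ for $j<L$. Any cover of $\Delta_L$ by locally closed sets, on each of which $\varphi(r(t))$ is continuous, has at least $L$ members.*

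**Proof.** We construct points $t^j$ with $r(t^j)=j$, and open neighborhoods $U_j$ of $t^j$ that miss $j-1$ members of the cover. Start with $t^1=(1,0,\dots,0)$ and $U_1=\Delta_L$.

Given $t^j$ and $U_j$, let $Y$ be a member containing $t^j$. It differs from the $j-1$ members already found, so we are done if $j=L$. Otherwise, since $Y$ is locally closed and $\varphi$ takes finitely many values, $t^j$ has an open neighborhood $U\subset U_j$ such that $Y\cap U$ is closed in $U$ and $\varphi(r(t))=\varphi(j)$ on $Y\cap U$. Give entry $j+1$ of $t^j$ a small positive value. The resulting point $t^{j+1}$ lies in the open set $U_{j+1}=U\setminus Y$. □

For upper bounds on depth we use the following standard facts about semialgebraic sets and maps [5, Chapters 2–4 and 6].

- The image of a set under a map is semialgebraic and has no larger dimension.
- The domain of a map has a finite semialgebraic partition on whose members the map is continuous.
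- For a nonempty set $Y$, the frontier $\operatorname{cl}Y\setminus Y$ has smaller dimension than $Y$.
- A point can be chosen semialgebraically from each nonempty fiber of a set.

They have the following well known consequence.

**Lemma 3.2.** *A semialgebraic map $g$ on a semialgebraic set $Y$ of dimension at most $j$ is continuous on each layer of some layering of length $j+1$.*

**Proof.** If $j=0$, then $Y$ is finite. Otherwise partition $Y$ into finitely many semialgebraic sets on which $g$ is continuous, and let $F$ be the closure of the union of their frontiers. A point of $Y\setminus F$ lies in the closure of only one member, so $g$ is continuous on $Y\setminus F$. The set $Y\cap F$ is closed in $Y$ and has dimension less than $j$. Layer it by induction, and take $Y\setminus F$ as the last layer. □

Thus the depth of a semialgebraic family exceeds the number of its parameters by at most one. For problems with many free variables this estimate is too weak. We improve it by passing to a sequence of moments, as in the realization theory of linear systems.

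**Proposition 3.3.** *Let $Z\subset\mathbb R^D$ be semialgebraic. Let $X$ be the set of pairs of matrices $(G,H)$, of given sizes, with $\dim\ker G^\top\le\kappa$. The family of problems*

$$\text{find } y \text{ and } v\in Z \text{ such that } Gy+Hv=0$$

*has depth at most $\kappa(D+1)+1$ on $X$.*

**Proof.** Let $\lambda$ be the $(\kappa+1)$st smallest eigenvalue of $GG^\top$, or let $\lambda=1$ if $G$ has at most $\kappa$ rows. Then $\lambda$ is positive and continuous on $X$. The matrix

$$W=(I-\lambda^{-1}GG^\top)_+$$

has rank at most $\kappa$, and $\ker(W-I)=\ker G^\top$. Define the continuous semialgebraic map

$$\Phi(G,H)=\bigl(\operatorname{tr}W^j,\ H^\top W^jH\bigr)_{j=1}^{\kappa+1}.$$

Take a spectral decomposition $W=\sum_{i=1}^\kappa\eta_iu_iu_i^\top$, with zero terms added if necessary, and put $h_i=H^\top u_i\in\mathbb R^D$. The components of $\Phi$ are $\sum_i\eta_i^j$ and $\sum_i\eta_i^jh_ih_i^\top$. They are polynomials in $\kappa(D+1)$ numbers, so the semialgebraic set $Y=\Phi(X)$ has dimension at most $\kappa(D+1)$.

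By Newton's identities, $\Phi$ determines the $\eta_i$ up to order. It therefore determines the multiplicity of the eigenvalue $1$, hence $\operatorname{rank}G$. It also determines the polynomial

$$\pi(\eta)=\eta\prod_{i:\,\eta_i\ne1}\frac{\eta-\eta_i}{1-\eta_i}.$$

This has degree at most $\kappa+1$ and no constant term, so $\Phi$ determines $H^\top\pi(W)H$. Now $\pi(W)$ is the orthogonal projector onto $\ker G^\top$, and therefore

$$\ker\bigl(H^\top\pi(W)H\bigr)=\{v:Hv\in\operatorname{im}G\}.$$

It follows that the fiber over $\Phi(G,H)$ of the semialgebraic set

$$\{(\Phi(G',H'),v):(G',H')\in X,\ v\in Z,\ H'v\in\operatorname{im}G'\}$$

is exactly $\{v\in Z:Hv\in\operatorname{im}G\}$.

Define a semialgebraic map on $Y$ with three components: the rank of $G$; the number $1$ or $0$ according as the fiber is nonempty or empty; and a point $v$ of the fiber, or $0$ if there is none. Apply Lemma 3.2 and pull the layering back by $\Phi$. On each resulting layer, solvability and $\operatorname{rank}G$ are locally constant, and $v$ is continuous. The pseudoinverse is continuous on matrices of a given rank, so $y=-G^+Hv$ is continuous as well. □

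**Corollary 3.4.** *A continuous family of problems $\mathrm{AVI}(A',a',C')$ with $N$ variables, $m$ inequalities, any fixed number of equations, and $\dim(\ker B\cap\ker E)\le k$ has depth at most $6(m+1)(\mu+1)$, where $\mu=\min\{N,m+k\}$.*

**Proof.** Multiply $Ez'=f$ by $[E\ \ f]^\top$. This operation is continuous and changes neither $C'$ nor $\ker E$, so we may assume that $E$ has $N+1$ rows.

If $m>N$, then $\mu=N$ and the data consist of $(N+1)(2N+m+1)\le3m(N+1)$ numbers. Apply Lemma 3.2 to the indicator of solvability together with a semialgebraic choice of solution.

If $m\le N$, then $m\le\mu$. A point $z'$ is a solution if and only if there are $\lambda,u,w$ with

$$A'z'-E^\top\lambda-B^\top u=a',\qquad Ez'=f,\qquad Bz'-w=b,\qquad 0\le u\perp w\ge0.$$

This has the form of Proposition 3.3, with $y=(z',\lambda)$, $v=(u,w,1)$, $D=2m+1$ and

$$G=\begin{bmatrix}A'&-E^\top\\E&0\\B&0\end{bmatrix}.$$

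We have $\dim\ker E\le\mu$ and $\dim\ker E^\top=\dim\ker E+1$. Hence

$$\dim\ker G\le\dim\ker E+\dim\ker E^\top\le2\mu+1.$$

Since $G$ has $m$ more rows than columns, $\dim\ker G^\top\le3\mu+1$. The depth is at most $(3\mu+1)(2m+2)+1\le6(m+1)(\mu+1)$. □

We now use Proposition 2.4 to construct problems of depth $\Omega(nd)$.

**Lemma 3.5.** *Let $C=\mathbb R^\ell\times\mathbb R^d_+$ and $n\ge26$. For each of the following properties, there are an integer $L\ge nd/60$ and a continuous family $(A(t),a(t))$ on $\Delta_L$ with that property.*

1. *$A(t)$ is skew–symmetric, and (AVI) is solvable exactly when $r(t)$ is even.*
2. *$A(t)$ is positive semi–definite, (AVI) is always solvable, and in every solution the first entry of $z_\delta$ equals $\varphi(r(t))$, for a fixed injective function $\varphi$.*

**Proof.** Put $p=\lfloor n/13\rfloor$, $q=\max\{1,\lfloor d/2\rfloor\}$ and $L=pq$. Then $p\ge n/20$ and $q\ge d/3$, so $L\ge nd/60$. Also

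$$6p+q\le\frac{25n}{26}\le n-1. \tag{7}$$

Consider a linear program that minimizes $\langle c,y\rangle$ subject to $Ey=f$, $By\ge b$, and nonnegativity of some entries of $y$. Its optimality conditions form a variational inequality in $(y,\lambda,u)$, with $\lambda$ free and $u\ge0$, whose data are

$$A_0=\begin{bmatrix}0&-E^\top&-B^\top\\E&0&0\\B&0&0\end{bmatrix},\qquad a_0=\begin{bmatrix}-c\\f\\b\end{bmatrix}. \tag{8}$$

For property 1, apply Proposition 2.4 on $\Delta_L$ with $D=0$, $h=1$ and $M_r=(-1)^r$. The resulting system is feasible exactly when $r(t)$ is even. With $c=0$, the same is true of the solvability of (8). That problem has $4p-1$ free and $q\le d$ nonnegative variables.

For property 2, first let $d\ge2$. Apply Proposition 2.4 with $D=1$, $h=1$ and the inequality $r-v\ge0$ on layer $r$. Maximize $v$ subject to the resulting system and $v\ge0$. Then (8) is solvable, and every solution has $v=r(t)$. It has $6p-1$ free and $q+1\le d$ nonnegative variables, among which we list $v$ first.

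By (7), each of these problems is posed on a cone $C_0=\mathbb R^i\times\mathbb R^j_+$ with $j\le d$ and $i+j\le n-1$. There is a fixed matrix $P$ with $PC=C_0$ that uses the first $j$ entries of $z_\delta$ as the nonnegative variables. Indeed, if $i\le\ell$, take a coordinate projection. Otherwise split $i-\ell$ of the free variables, which uses $j+(i-\ell+1)\le d$ entries of $z_\delta$ in all. Put $A=P^\top A_0P$ and $a=P^\top a_0$. Then $A$ is skew–symmetric, and Lemma 2.1 gives the stated properties.

Finally, for property 2 with $d=1$, take $L=n$ and use (2) with the vector $(t_2,\dots,t_n)$. Here $\varphi(r)=1/r$. □

The lower bound follows by comparing the two estimates of depth.

**Theorem 3.6.** *Let $C=\mathbb R^\ell\times\mathbb R^d_+$ with $d\ge1$. A reduction of type $(s,N,m,k)$ on $X$ satisfies*

$$s\,(m+1)\,\bigl(\min\{N,m+k\}+1\bigr)\ge\frac{nd}{625}$$

*under either of the following assumptions.*

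1. *$X$ contains all pairs with $A$ skew–symmetric. In this case (R3) is not needed.*
2. *$X$ contains all pairs for which $A$ is positive semi–definite and (AVI) is solvable.*

**Proof.** If $n\le25$, the right side is at most $1$. Otherwise take the corresponding family from Lemma 3.5, and put $\mu=\min\{N,m+k\}$.

The preimages of the cases partition $\Delta_L$ into at most $s$ locally closed sets. On each of them the reduced problems form a continuous family. The bound in Corollary 3.4 is nondecreasing in $N$ and $m$, so it divides each of these sets into at most $6(m+1)(\mu+1)$ layers. These layers are locally closed in $\Delta_L$.

Under the first assumption, solvability of the reduced problem is locally constant on each layer. By (R2), so is the parity of $r(t)$.

Under the second assumption, (R2) shows that every reduced problem in the family is solvable. It therefore has a continuous solution $z'(t)$ on each layer. By (R3), $\varphi(r(t))$ is the first entry of $\rho(A(t),a(t),z'(t))$, which is continuous on the layer.

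In both situations Lemma 3.1 gives $6s(m+1)(\mu+1)\ge L\ge nd/60$. □

Positive semi–definite matrices are copositive–plus with respect to every cone, so this proves (3).

## 4. Continuous Reductions for Copositive–plus Problems

In this section $\bar C$ is again arbitrary. We put the problem in a form where all the data occur in the constraints, and then merge the different ranks by Proposition 2.4. Define

$$\Lambda z=\bigl(z_\delta,(Az)_\delta\bigr),\qquad R=\{\Lambda z-(0,a_\delta):A_{\gamma\cdot}z=a_\gamma\},\qquad R_0=\Lambda(\ker A_{\gamma\cdot}).$$

The set $R\subset\mathbb R^{2d}$ is empty or a translate of $R_0$. The first part of the next lemma is a basis–free form of the multiplier argument in [2, Theorem 3.4].

**Lemma 4.1.** *Let $A$ be copositive–plus with respect to $\operatorname{rec}C$.*

1. *A point $x\in\bar C$ equals $z_\delta$ for some solution $z$ of (AVI) if and only if there is $w$ with $(x,w)\in R$ such that $\langle w,x'-x\rangle\ge0$ whenever $(x',w')\in R$ and $x'\in\bar C$.*
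2. *$\operatorname{rank}A_{\gamma\cdot}=\ell-\dim(\ker A\cap\operatorname{lin}C)$, and $\dim R_0=d$.*

**Proof.** A solution $z$ has $(Az-a)_\gamma=0$, and $w=(Az-a)_\delta$ has the required property.

Conversely, let $(x,w)$ be as stated, and let $z$ be a point that produces it in the definition of $R$. Then $z$ minimizes $\langle Az-a,\cdot\rangle$ over $\{c\in C:A_{\gamma\cdot}c=a_\gamma\}$. By linear programming duality there is $y=(y_\gamma,0)$ with

$$\langle Az-a-A^\top y,\ c-z\rangle\ge0,\qquad\forall c\in C.$$

The $\gamma$ part of $Az-a-A^\top y$ must vanish, so $(A^\top y)_\gamma=0$ and $\langle y,Ay\rangle=0$. As $y\in\operatorname{rec}C$, we get $A^\top y=-Ay$. Thus $Az-a-A^\top y=A(z+y)-a$. This vector is orthogonal to $y$, so $z+y$ solves (AVI), and $(z+y)_\delta=x$.

For part 2, let $y\in\operatorname{lin}C$. Either of $Ay=0$ and $A^\top y=0$ gives $\langle y,Ay\rangle=0$, and so implies the other. Hence $\ker(A_{\gamma\cdot})^\top$ has the same dimension $j$ as $\ker A\cap\operatorname{lin}C$, which proves the rank formula. Now $\ker A_{\gamma\cdot}$ has dimension $d+j$, and the kernel of $\Lambda$ on it is $\ker A\cap\operatorname{lin}C$. Therefore $\dim R_0=d$. □

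For $\xi=(x,w)\in\mathbb R^{2d}$, define a symmetric map $S$ and a skew–symmetric map $J$ by

$$S\xi=\tfrac12(w,x),\qquad J\xi=\tfrac12(w,-x).$$

For $z,z'\in\ker A_{\gamma\cdot}$ we then have

$$2\langle\Lambda z',S\Lambda z\rangle=\langle z',(A+A^\top)z\rangle. \tag{9}$$

Let $\Pi$ be the orthogonal projector onto $R_0$, and put

$$Q=\Pi^\top S\Pi,\qquad z^0=(A_{\gamma\cdot})^+a_\gamma,\qquad\xi_0=\Lambda z^0-(0,a_\delta),\qquad\varepsilon=\|A_{\gamma\cdot}z^0-a_\gamma\|^2.$$

Consider the following $6d+2$ linear equations in $v=(\xi,u_+,u_-,\tau)\in\mathbb R^{6d+1}$:

$$0=\varepsilon,\qquad(I-\Pi)(\xi-\xi_0)=0,\qquad u_\pm=Q_\pm^{1/2}(\xi-\xi_0),\qquad\tau=\langle S\xi_0,\xi\rangle. \tag{10}$$

The first two conditions say exactly that $\xi\in R$. The remaining variables serve to make the matrix of the problem constant.

**Proposition 4.2.** *Let $A$ be copositive–plus with respect to $\operatorname{rec}C$. Let $C_0$ be the set of solutions of (10) with $x\in\bar C$, and let*

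$$A_0=\operatorname{diag}(J,I,-I,0),\qquad a_0=(0,0,0,-1).$$

*The map $v\mapsto x$ takes the solution set of $\mathrm{AVI}(A_0,a_0,C_0)$ onto $\{z_\delta:z\text{ solves (AVI)}\}$. If $C_0\ne\emptyset$, then $A_0$ is copositive–plus with respect to $\operatorname{rec}C_0$.*

**Proof.** Let $v,v'\in C_0$. Since $\xi-\xi_0$ and $\xi'-\xi$ lie in $R_0$,

$$
\begin{aligned}
\langle A_0v-a_0,v'-v\rangle&=\langle J\xi+Q(\xi-\xi_0)+S\xi_0,\ \xi'-\xi\rangle\\
&=\langle(J+S)\xi,\ \xi'-\xi\rangle=\langle w,x'-x\rangle.
\end{aligned}
$$

The first assertion now follows from Lemma 4.1.

Next let $v\in\operatorname{rec}C_0$. Then $u_\pm=Q_\pm^{1/2}\xi$, and $\xi=\Lambda z$ for some $z\in\ker A_{\gamma\cdot}$ with $z_\delta\in\operatorname{rec}\bar C$. Thus $z\in\operatorname{rec}C$, and by (9)

$$\langle v,A_0v\rangle=\|u_+\|^2-\|u_-\|^2=\langle\xi,Q\xi\rangle=\langle z,Az\rangle\ge0.$$

If equality holds, then $(A+A^\top)z=0$. By (9), $S\xi$ is orthogonal to $R_0$, so $Q\xi=0$. Hence $u_+=u_-=0$, which means that $(A_0+A_0^\top)v=0$. □

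The size of our explicit reduction depends on $d$ and on a bound for the nullity of $A$ on the lineality space. For $0\le\nu\le\ell$, let $\mathcal X_\nu$ be the set of pairs $(A,a)$ such that $A$ is copositive–plus with respect to $\operatorname{rec}C$ and $\dim(\ker A\cap\operatorname{lin}C)\le\nu$. Thus $\mathcal X_\ell$ is the whole class treated in [2].

**Theorem 4.3.** *Let $s\ge1$ and $p=\lceil\sqrt{(\nu+1)/s}\,\rceil$. On $\mathcal X_\nu$ there is a reduction of type $(s,\ 17dp,\ \bar m+33dp,\ 0)$ with the following properties.*

1. *$A'$ and $a'$ are constant, and $A'$ is copositive–plus with respect to $\operatorname{rec}C'$ whenever $C'\neq\emptyset$.*
2. *The recovery map is a fixed linear map of $z'$. It takes the reduced solution set onto $\{z_\delta:z\text{ solves (AVI)}\}$.*
3. *Within a case, the reduced data are obtained from the original data and rational constants by polynomially many additions, multiplications and square roots of symmetric positive semi–definite matrices. No tests or divisions are used.*

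**Proof.** By Lemma 4.1, the rank $r$ of $A_{\gamma\cdot}$ lies between $\ell-\nu$ and $\ell$. Its values define a layering of $\mathcal X_\nu$ of length $\nu+1$. On each layer $(A_{\gamma\cdot})^+$ is continuous. The matrix

$$F=\Lambda\bigl(I-(A_{\gamma\cdot})^+A_{\gamma\cdot}\bigr)$$

has image $R_0$ and therefore constant rank $d$. So $\Pi=FF^+$ is continuous on each layer, and so are all coefficients of (10).

Group the layers into at most $s$ cases of $p^2$ consecutive layers, adding empty layers at the end if necessary. On each case apply Proposition 2.4 to (10), written as $h=12d+4$ inequalities, with $q=p$ and $D=6d+1$. Add the $\bar m$ inequalities for $x\in\bar C$, and split all the variables. This gives a polyhedron $C'$ and a fixed matrix $P$ with $PC'=C_0$. The number of variables is

$$N'=6d+2+p(6d+3)\le17dp,$$

and the number of inequalities is $\bar m+p(12d+4)+N'\le\bar m+33dp$. All variables are nonnegative, so $k=0$. Put $A'=P^\top A_0P$ and $a'=P^\top a_0$. Lemma 2.1 and Proposition 4.2 give (R2), (R3) and properties 1 and 2.

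For property 3 we replace the functions of Lemma 2.3 by formulas. For a matrix $M$, let $c_j(M)$ be the sum of the principal minors of order $j$ of $MM^\top$, with $c_0(M)=1$. These polynomials can be evaluated by the Faddeev–LeVerrier recursion, and $c_j(M)>0$ exactly when $\operatorname{rank}M\ge j$. If $M$ has rank $r$, Decell's formula [4] states that

$$c_r(M)\,M^+=M^\top\sum_{j=0}^{r-1}c_j(M)\,(-MM^\top)^{r-1-j}. \tag{11}$$

Index the layers by rank and take $t_r=c_r(A_{\gamma\cdot})$. By (11), $t_rF$ agrees on layer $r$ with a polynomial matrix $F_r$. The polynomial $g=t_r\,c_d(F_r)$ is positive on that layer. By (11) again, $g\Pi$, $g\xi_0$ and $g^2\varepsilon$ agree there with polynomials. So does $g^2Q=(g\Pi)^\top S(g\Pi)$, and this last polynomial matrix is symmetric for all data.

On layer $r$ we also have $gQ_\pm^{1/2}=(g^2Q)_\pm^{1/2}$. After (10) is multiplied by $g^2$, its coefficients are therefore given on that layer by everywhere continuous formulas of the kind allowed in property 3. Multiplying these by $t_r$ makes them vanish on earlier layers, and so gives $\hat M_r$. For the added empty layers take $t_r=0$ and $\hat M_r=0$. □

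Taking $\nu=\ell$ and $s=1$ gives the $O(d\sqrt n)$ reduction announced in the introduction. It is of smaller order than splitting when $d=o(\sqrt n)$.

Taking $\nu=0$ shows that singularity of $A_{\gamma\gamma}$ is not by itself an obstacle. If $A$ is injective on $\operatorname{lin}C$, for example if $A$ is invertible, one case and $O(d)$ variables suffice.

For $\bar C=\mathbb R^d_+$, the lower bound (3) holds on $\mathcal X_\nu$ with $n$ replaced by $\nu+d$. To see this, apply Theorem 3.6 to $\mathbb R^\nu\times\mathbb R^d_+$, and adjoin an identity block of order $\ell-\nu$ to each matrix. So for $s=1$ the size in Theorem 4.3 is of optimal order whenever $d$ or $\nu$ is bounded.

For monotone mixed complementarity problems, the two bounds take the following form.

**Corollary 4.4.** *Let $C=\mathbb R^\ell\times\mathbb R^d_+$. Let $N^*$ be the least order of standard linear complementarity problems to which all problems (AVI) with $A$ positive semi–definite can be mapped continuously, preserving solvability. Then*

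$$\frac{\sqrt{nd}}{25}-1\ \le\ N^*\ =\ O(d\sqrt n).$$

*The upper bound is attained with positive semi–definite matrices and linear recovery of $z_\delta$.*

**Proof.** The lower bound is Theorem 3.6 with type $(1,N^*,N^*,0)$. If $A$ is positive semi–definite, then so is $Q$, by (9). Hence $u_-=0$ on $C_0$, and the block $-I$ of $A_0$ may be replaced by $0$. The matrix $A'$ of Theorem 4.3, with $\nu=\ell$ and $s=1$, is then positive semi–definite. Its variables are nonnegative, and it has $O(d\sqrt n)$ further constraints. Write each equation as two inequalities and introduce their multipliers to obtain the required problem. □

It remains to show that the dependence of (3) on $d$ is also correct. The next result needs no assumption on $A$. Its reduced problem only identifies a layer, and the recovery map does the rest of the work. It is therefore a statement about the sharpness of (3), and not a solution method.

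**Theorem 4.5.** *Let $N,m\ge14$, $k\ge0$ and $\mu=\min\{N,m+k\}$. If $s\,m\,\mu\ge2800\,nd$, then there is a reduction of type $(s,N,m,k)$, with $A'=0$, on the set of all pairs $(A,a)$.*

**Proof.** Let $Z$ be the semialgebraic set of triples $(x,w,1)$ such that $x\in\bar C$ and $\langle w,x'-x\rangle\ge0$ for all $x'\in\bar C$. Then (AVI) asks for $z_\gamma$ and $(z_\delta,w,1)\in Z$ with

$$A_{\cdot\gamma}z_\gamma+A_{\cdot\delta}z_\delta-(0,w)-a=0.$$

By Proposition 3.3, with $\kappa=n$ and $D=2d+1$, this family has depth at most $n(2d+2)+1\le5nd$.

Put $p=\lfloor\mu/14\rfloor$ and $q=\lfloor m/10\rfloor$. Then $spq\ge sm\mu/560\ge5nd$. The layers can therefore be grouped into $s$ cases of $pq$ consecutive layers, some possibly empty.

Fix a case $Y$ with layers $Y_1,\dots,Y_{pq}$. Let $\sigma$ be the indicator of solvability. Let $x$ be the part $z_\delta$ of the chosen solution, or $0$ if there is none. Both functions are continuous on each layer. Lemma 2.3 gives continuous functions $(\hat x_r,\beta_r)$ on $Y$ with $\beta_r>0$ and $\hat x_r=\beta_rx$ on $Y_r$. Apply Proposition 2.4, with $D=2$ and $h=5$, to the systems

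$$v_1=r,\qquad\beta_rv_2=1,\qquad\sigma-1\ge0.$$

The merged system is feasible exactly when (AVI) is solvable. At each of its solutions, the continuous function

$$\rho=v_2\sum_{r=1}^{pq}\max\{0,1-|v_1-r|\}\,\hat x_r$$

equals $x$. Take this system as $C'$, with $A'=0$ and $a'=0$. Then every point of $C'$ is a solution, and (R2) and (R3) hold.

There are $4p+2$ variables and $5q\le m/2$ inequalities. If $4p+2>k$, split all but $k$ of the variables, so that $\dim\ker B\le k$. The number of variables is then at most $4p+3\le\mu/2\le N$. The number of added inequalities is $4p+3-k\le\mu/2-k\le m/2$. This proves (R1). □

## 5. Conclusions

The rank decision in the reduction of Cao and Ferris can be avoided, but only by producing a larger problem. For mixed complementarity problems, Theorems 3.6 and 4.5 determine the trade between cases, variables, inequalities and remaining lineality up to constant factors. For fixed $d$, the reduction of [2] and the explicit reduction of Theorem 4.3 lie at opposite ends of this trade, and both are of optimal order.

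These results concern exact equivalence on all data in the stated classes. They do not bound running times, and continuity of a reduction does not make the reduced problem well conditioned.

One gap remains. If a continuous removal must recover every $z_\delta$ by a fixed linear map, then for $\bar C=\mathbb R^d_+$ we have shown only that the least number of inequalities lies between $\Omega(\sqrt{nd})$ and $O(\min\{n,d\sqrt n\})$. We do not know its order when $d$ and $n/d$ both grow.
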